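# From Chaotic to Stochastic Randomness: Causal Extraction of i.i.d. Samples on a Finite Sample Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the chaotic probability model of Fierens and Fine, each term of a time series on a finite sample space is drawn from a measure that an unknown mechanism picks from a set $\mathbf M$. We show that such data can always be turned into ordinary *i.i.d.* data, and we determine the cost up to logarithmic factors.

A randomized rule that knows neither $\mathbf M$ nor the mechanism, and that places each term **before seeing it**, can sort nearly all of a long enough series into samples of size $m$. It **announces a law in advance** for each sample. A randomly chosen sample, read in time order, is close in total variation to an *i.i.d.* sample from its announced law. This holds even for an observer who knows the whole series, provided the rule's random choices are independent of the source and the selection times are not disclosed.

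For a fixed sample space and accuracy, the length needed in the worst case is, up to powers of $\log m$, **$m$ times the number of measures in the convex hull of $\mathbf M$ that $m$ observations can tell apart**. This is $m^{1+d/2+o(1)}$ for a fixed model of affine dimension $d$, and $m^{3/2+o(1)}$ for arbitrary binary sequences. If $\mathbf M$ has more than one element, sampling without looking at the data requires a length exponential in $m$. For infinite series that make $\mathbf M$ visible, the laws that can be prescribed beforehand are exactly those in the closed convex hull of $\mathbf M$.

**Keywords**

chaotic probability, sets of measures, frequentist interpretation, place selection, unpredictable paths

## 1 Introduction

### 1.1 Orientation

Fierens and Fine [8] motivate their model by Kolmogorov's distinction [14] between randomness proper, the mere absence of regularity, and the stochastic randomness studied by probability theory. Kolmogorov asked why a theory of the second kind of randomness should apply to a world that may supply only the first. Fierens and Fine describe an irregular source by a set of measures $\mathbf M$, and they study its data through causally selected subsequences.

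Their framework lets us pose a quantitative form of Kolmogorov's question. **How much chaotic data does an experimenter need in order to conduct one honest *i.i.d.* experiment?** The experimenter watches the series and, at some moment, announces a law $\mu$. She then designates $m$ further trials, each before its outcome is known. The $m$ outcomes should be distributed as independent draws from $\mu$.

When $\mathbf M$ is a singleton, any causal selection of $m$ trials will do. Otherwise it is not clear that any amount of data suffices, since the source may change just after the announcement. Uniform random sampling fails: from a run of zeros followed by a run of ones, it returns a run of zeros followed by a run of ones.

We show that the experiment is always possible, that nearly all the data can be used for such experiments, and that the cost is governed by the geometry of $\mathbf M$. The size of a set of measures thereby acquires an **objective, operational meaning**, as a rate of exchange between chaotic and stochastic observations.

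### 1.2 Previous Work

Rêgo and Fine [16] and Fierens, Rêgo and Fine [9] constructed universal families of selection rules for estimating $\mathbf M$, under complexity restrictions on the mechanism. Fröhlich, Derr and Williamson [11] derive sets of measures from cluster points of relative frequencies. De Cooman and De Bock [6] study algorithmic randomness for interval forecasts. These works concern frequencies and betting strategies, whereas we control the whole law of a selected subsequence. The subsequence principle of Aldous [1] does concern laws, but it is asymptotic and uses knowledge of the source.

Foster and Vohra [10] showed that calibrated forecasts exist for every sequence. Sandroni [17], extending a minimax argument of Hart reported in [10], showed that any one finite-horizon test that accepts true forecasts can be passed in ignorance; see also Vovk and Shafer [18]. There the forecaster depends on the test. We need one rule that passes all tests of the sample, including those designed with knowledge of the rule and the data. Our Lemma 2 builds on their argument.

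Drucker [7] showed that a randomized predictor can forecast the mean of a future interval of its own choosing in any binary sequence of length $n$. The squared error is $O(1/\log n)$, and Qiao and Valiant [15] proved this optimal. Thus matching the accuracy of $m$ *i.i.d.* trials, for the mean alone, takes exponentially long. By selecting scattered times adaptively, we obtain the entire *i.i.d.* law at polynomial length.

Our Lemma 3 uses the unpredictable paths of Benjamini, Pemantle and Peres [3], in a version of the construction of Häggström and Mossel [12]. Arias-Castro, Candès, Helgason and Zeitouni [2] combined these paths with a second moment bound to hide a trail in Gaussian noise. We adapt that idea to make a subsequence nearly independent of the string it came from. For the different behavior of uniformly chosen subsequences, see Jeong and Pernice [13].

### 1.3 Overview

Section 2 defines **causal sorting** and constructs a rule that serves all models at once (Theorem 1). Section 3 shows that no rule does substantially better on any model (Theorem 2 and Corollary 1). It also shows that looking at the past is essential (Theorem 3), and it identifies the laws that can be prescribed (Theorem 4).

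## 2 From Chaotic Data to i.i.d. Samples

### 2.1 Causal Sorting

Let $\mathbf X=\{z_1,\dots,z_\xi\}$ with $\xi\ge2$, and let $\mathbf P$ be the set of probability measures on $\mathbf X$. A model is any non-empty $\mathbf M\subseteq\mathbf P$, with convex hull $ch(\mathbf M)$. As in [8], $\mathbf M^*$ consists of the process measures satisfying

$$P(X_k\in\cdot\mid X^{k-1}=x^{k-1})=F(x^{k-1})$$

for some $F:\mathbf X^*\to\mathbf M$. We place **no restriction on $F$**. In particular, $\mathbf P^*$ contains the point mass at every individual sequence.

Write $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ denote total variation distance, with values in $[0,1]$. Logarithms are natural unless a base is shown.

**Definition 1 (Causal Sorting Rule)**
*A **causal sorting rule** with parameters $(n,m,T)$ keeps $T$ lists, each with room for $m$ terms. For $k=1,\dots,n$ it decides, as a function of $x^{k-1}$, whether to discard $x_k$ or to append it to a particular list. When it first assigns a term to a list, and before seeing that term, it gives the list a **label** $\mu\in\mathbf P$. A list with $m$ terms is **complete**.*

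*A **randomized** rule is a random choice, independent of the data, among finitely many such rules. Its **output** $Z$ is the pair (label, content) of a uniformly chosen list if that list is complete, and a failure symbol otherwise.*

The list can be chosen before any data arrive. Hence the output is obtained by a randomly chosen Church place selection rule, the kind of rule used in [8].

**Definition 2 (Defect)**
*Let $\mathbf{IID}_m$ be the convex set of laws of pairs $(\mu,Y)$ in which $\mu$ takes finitely many values and $Y$, given $\mu$, has the product law $\mu^m$. The **defect** of a randomized rule on $x^n$ is*

$$\Delta(x^n)=\inf_{Q\in\mathbf{IID}_m}\big\|\mathrm{Law}(Z\mid X^n=x^n)-Q\big\|.$$

Suppose $\Delta(x^n)\le\varepsilon$. Then the output is complete with probability at least $1-\varepsilon$. Moreover, every level-$\alpha$ test of the hypothesis that the sample is *i.i.d.* from its label rejects with probability at most $\alpha+\varepsilon$, even if the test depends on $x^n$. By convexity, the unconditional law of $Z$ under $P$ is within $\mathrm E_P\Delta(X^n)$ of $\mathbf{IID}_m$.

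### 2.2 The Size of a Model

Let $h(\mu,\nu)$ be the Hellinger distance, that is, the Euclidean distance between $\sqrt\mu$ and $\sqrt\nu$. We use four standard facts:

- $h^2$ is jointly convex.
- $h^2$ is at most the Kullback–Leibler divergence $\mathrm{KL}$.
- $\|Q-Q'\|\le\sqrt{1-\rho^2}$, where $\rho=\sum_y\sqrt{Q(y)Q'(y)}$ is the affinity.
- $\|Q-Q'\|\le\frac12\sqrt{\chi^2(Q,Q')}$.

For $r>0$, an **$r$-cell** is a non-empty set consisting of all $\nu\in\mathbf P$ with a given **index** $(\lfloor\sqrt{\nu(z)}/r\rfloor)_{z\in\mathbf X}$. Cells are convex and have Hellinger diameter at most $r\sqrt\xi$.

**Definition 3 (Number of Distinguishable Measures)**
*Let $N(\mathbf M,r)$ be the number of $r$-cells that meet $ch(\mathbf M)$, and put $N_m(\mathbf M)=N(\mathbf M,m^{-1/2})$.*

The scale $m^{-1/2}$ is the Hellinger distance that $m$ independent observations can resolve. The behavior of this count is described by

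**Lemma 1** *(a) If $r\le s$, then $N(\mathbf M,r)\le(3s/r)^\xi N(\mathbf M,s)$.*

*(b) If $\mathbf M$ has affine dimension $d$ and $r\le1$, then $c_{\mathbf M}r^{-d}\le N(\mathbf M,r)\le C_\xi r^{-d}$, where $c_{\mathbf M}>0$ depends only on $\mathbf M$ and $C_\xi$ only on $\xi$.*

*Proof.* (a) An interval of length $s$ meets at most $s/r+2$ intervals of a grid of mesh $r$.

(b) The case $d=0$ is immediate. Otherwise $ch(\mathbf M)$ has positive $d$-dimensional volume, and each cell has Euclidean diameter at most $2r\sqrt\xi$. This gives the lower bound. The cell of $\nu$ is determined by the signs of the at most $\xi/r$ affine functions $\nu(z)-(ir)^2$, $1\le i\le1/r$. The upper bound follows because $q$ affine functions on a $d$-dimensional affine space have $O(q^d)$ sign patterns. ∎

Our main result is

**Theorem 1** *For $0<\varepsilon<1$ there is $C=C(\xi,\varepsilon)$ with the following property. For all $m\ge2$ and $n$ there is a randomized causal sorting rule with parameters $(n,m,T)$, depending only on $\xi,\varepsilon,m,n$, such that*

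$$Tm\ge(1-\varepsilon)n\qquad\text{and}\qquad(\forall P\in\mathbf M^*)\quad \mathrm E_P\Delta(X^n)\le\varepsilon$$

*for every model $\mathbf M$ satisfying*

$$n\ge C\,m\,N_m(\mathbf M)(\log2m)^{\xi+3}\qquad\text{or}\qquad n\ge C\,m^{1+d/2}(\log2m)^{d+3},\tag{1}$$

*where $d$ is the affine dimension of $\mathbf M$.*

Taking $\mathbf M=\mathbf P$, we get $\Delta(x^n)\le\varepsilon$ for **every individual sequence** of length $n\ge Cm^{(\xi+1)/2}(\log2m)^{\xi+2}$.

The rule has two stages. The first sorts the data into blocks that pass one prescribed test. The second splits each block into samples. The test we prescribe is that the second stage succeeds, and this is what turns one test into all tests.

### 2.3 Sorting into Blocks

Fix $0<\delta\le1/5$ and integers $n\ge w\ge2$. Put

$$r=\delta/\sqrt{\xi w},\qquad S=\lfloor n/w\rfloor.$$

Choose a measure $\mu_b$ in each $r$-cell $b$. Let $D_b:\mathbf X^w\to[0,1]$ have mean at most $\delta$ under $\mu_b^w$.

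Consider rules with parameters $(n,w,S)$ and labels among the $\mu_b$, and call their lists **blocks**. Charge $D_b(y)$ for a complete block with label $\mu_b$ and content $y$. Charge $1$ for any other block, including an empty one. Let $\Lambda$ be the total charge.

**Lemma 2** *There is a single randomized rule such that, for all $\mathbf M$ and all $P\in\mathbf M^*$,*

$$\mathrm E_P\Lambda\le2\delta S+\kappa N(\mathbf M,r),\tag{2}$$

*where $1\le\kappa\le C(\xi,\delta)\log2w$.*

*Proof.* Let $B\le(1+1/r)^\xi$ be the total number of cells, and set

$$\kappa=2(5+2\sqrt\xi)^\xi+\xi\delta^{-2}\log2B.$$

A *forecaster* $\phi$ assigns a cell to each history of length less than $n$. There are finitely many forecasters, and each defines a rule as follows. Among the times with forecast $b$, discard the first $w$. Cut the rest into consecutive blocks of $w$ terms, the last possibly incomplete, each labelled $\mu_b$. Number all blocks in the order in which they are opened. Each block is preceded by its own $w$ times with the same forecast, so at most $S$ blocks are opened.

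If $b$ is forecast $n_b$ times, it yields $(\lfloor n_b/w\rfloor-1)^+$ complete blocks. The number of incomplete blocks, including empty ones, is therefore at most

$$\sum_b\min\{n_b/w,\,2\}.\tag{3}$$

We first treat a Bayesian problem. Draw a pair $(\mathbf M,P)$, with $P\in\mathbf M^*$, from a known finitely supported prior, and draw $X^n$ from $P$. Let $\bar\nu_k$ be the resulting conditional law of $X_k$ given $X^{k-1}$. Forecast the cell of $\bar\nu_k$. We claim that (2) holds on average over the prior.

*Complete blocks.* Condition on a history at which a given block is opened, with cell $b$. If the block is never completed, pad it with independent draws from $\mu_b$. Call the result $Y_1,\dots,Y_w$.

Each term is assigned before it is seen. Hence the law of $Y_j$ given $Y^{j-1}$ is an average of measures in $b$, and so lies in $b$. Its affinity with $\mu_b$ is at least $1-\xi r^2/2$. Summing out $y_w,y_{w-1},\dots$ in turn, the affinity of $\mathrm{Law}(Y^w)$ with $\mu_b^w$ is at least $(1-\xi r^2/2)^w$. Their total variation distance is thus at most $\sqrt{w\xi r^2}=\delta$. It follows that $\mathrm ED_b(Y^w)\le2\delta$, and complete blocks contribute at most $2\delta S$ in expectation.

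*Incomplete blocks.* Let $\mathcal A$ be the random set of cells meeting $ch(\mathbf M)$, so that $|\mathcal A|=N(\mathbf M,r)$. Since $\sum_{A\ne\emptyset}(2B)^{-|A|}\le1$, Gibbs' inequality bounds its entropy by $H(\mathcal A)\le\mathrm E|\mathcal A|\log2B$. Let $\nu'_k$ be the law of $X_k$ given $X^{k-1}$ and $\mathcal A$. By the chain rule for mutual information,

$$\sum_{k=1}^n\mathrm E\,h^2(\nu'_k,\bar\nu_k)\le\sum_{k=1}^n\mathrm E\,\mathrm{KL}(\nu'_k,\bar\nu_k)\le H(\mathcal A)\le\mathrm E|\mathcal A|\log2B.\tag{4}$$

Fix a value $A$ of $\mathcal A$ and one model $\mathbf M_0$ giving that value. On $\{\mathcal A=A\}$, the measure $\nu'_k$ is an average of measures lying in cells of $A$. Each of these is within $r\sqrt\xi$ of a point of $ch(\mathbf M_0)$. By joint convexity of $h^2$, so is $\nu'_k$.

Let $A^+$ consist of the cells whose index differs from that of some cell of $A$ by at most $2+\sqrt\xi$ in every coordinate. Then $|A^+|\le(5+2\sqrt\xi)^\xi|A|$, and the forecast at time $k$ belongs to $A^+$ whenever $h(\nu'_k,\bar\nu_k)\le r$. By (4), the expected number of forecasts outside $\mathcal A^+$ is at most $r^{-2}\mathrm E|\mathcal A|\log2B$. The expectation of (3) is therefore at most

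$$2\,\mathrm E|\mathcal A^+|+\frac{\mathrm E|\mathcal A|\log2B}{wr^2}\le\kappa\,\mathrm E|\mathcal A|.$$

This proves the claim.

*Removing the prior.* Associate with each pair $(\mathbf M,P)$ the vector, indexed by forecasters,

$$v(\phi)=\mathrm E_P\Lambda_\phi-2\delta S-\kappa N(\mathbf M,r).$$

By the claim, every finite convex combination of these vectors has a non-positive coordinate. Their convex hull is thus disjoint from the open positive orthant. A separating hyperplane gives a probability vector $p$ with $\sum_\phi p(\phi)v(\phi)\le0$ for every such $v$. Draw the forecaster from $p$. ∎

### 2.4 Unpredictable Subsamples

For $y\in\mathbf X^w$ and $\tau=\{\tau_1<\dots<\tau_m\}\subseteq[w]$, write $y_\tau=(y_{\tau_1},\dots,y_{\tau_m})$. We need $y_\tau$ to look like a fresh sample to someone who already knows $y$. That $w$ need only slightly exceed $m$ is the content of

**Lemma 3** *Let $0<\delta\le1/5$ and $m\ge2$. There are integers $w,t$ with*

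$$m\le w\le C(\xi,\delta)\,m(\log2m)^2,\qquad tm\ge(1-4\delta)w,$$

*and a random family of $t$ disjoint $m$-element subsets of $[w]$, with the following property. Let $\tau$ be a uniformly chosen member of the family, and let $Q_y$ be the law of $y_\tau$ for fixed $y$. Then*

$$(\forall\mu\in\mathbf P)\qquad\sum_{y\in\mathbf X^w}\mu^w(y)\,\|Q_y-\mu^m\|\le\delta.$$

*Proof.* Set

$$\ell=\lceil\log_2m\rceil,\qquad g=\lceil8\xi\ell^2/\delta^3\rceil,\qquad W=\lceil m/\delta\rceil,$$

$$w=g(W+2m),\qquad t=\lfloor(1-\delta)gW/m\rfloor.$$

Since $m\le\delta W$, we have $tm\ge(1-2\delta)gW$ and $w\le(1+2\delta)gW$. The stated bounds on $w$ and $t$ follow. Divide $[w]$ into $W+2m$ consecutive *frames*, each with $g$ *slots*.

*A random path through the frames.* To each dyadic interval $I=(a2^i,(a+1)2^i]\subseteq(0,2^\ell]$ with $0\le i<\ell$, attach an independent uniform variable $U_I\in[0,1]$. Let $\pi_0$ be independent of these and uniform on $[W]$. For $j\in[m]$ put

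$$v_j=1+\frac1\ell\sum_{I\ni j}U_I,\qquad\pi_j=\pi_0+\lfloor v_1+\dots+v_j\rfloor.$$

As $1\le v_j\le2$, the path $\pi$ is strictly increasing and stays in $[W+2m]$. For every $a$,

$$\Pr(\pi_j=a)\le\frac1W,\qquad\Pr(\pi_{j+k}=a\mid\pi_1,\dots,\pi_j)\le\frac{4\ell}k.\tag{5}$$

The first bound comes from $\pi_0$. For the second, $(j,j+k]$ contains one of our dyadic intervals $I$ with $|I|\ge k/4$. Condition on all variables except $U_I$. This fixes $\pi_1,\dots,\pi_j$ and leaves $v_1+\dots+v_{j+k}$ uniform on an interval of length $|I|/\ell$, which gives the bound.

*One subsample.* Let $\tilde\tau_j$ be a uniformly chosen slot of frame $\pi_j$, independently for each $j$, and let $\tilde Q_y$ be the law of $y_{\tilde\tau}$. Let $(\pi',\tilde\tau')$ be an independent copy of $(\pi,\tilde\tau)$, and let $Y\sim\mu^w$ be independent of both. Then

$$1+\mathrm E\,\chi^2(\tilde Q_Y,\mu^m)=\mathrm E\prod_{j=1}^m\frac{\mathbf 1\{Y_{\tilde\tau_j}=Y_{\tilde\tau'_j}\}}{\mu(Y_{\tilde\tau_j})}.$$

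Fix $\tilde\tau$ and $\tilde\tau'$. Both are increasing, so the coordinate of $Y$ at position $\max(\tilde\tau_j,\tilde\tau'_j)$ occurs in no factor before the $j$th. Integrate out these coordinates in the order $j=m,\dots,1$. If $\tilde\tau_j\ne\tilde\tau'_j$, the $j$th factor integrates to $1$. Otherwise it integrates to the size of the support of $\mu$, which is at most $\xi$.

Now average over the slots. With $\lambda=\xi/g$ we obtain

$$1+\mathrm E\,\chi^2(\tilde Q_Y,\mu^m)\le\mathrm E\prod_{j=1}^m\big(1+\lambda\mathbf 1\{\pi_j=\pi'_j\}\big).$$

Condition on $\pi'$. By (5), the paths agree at given indices $j_1<\dots<j_p$ with probability at most $W^{-1}\prod_{i<p}4\ell/(j_{i+1}-j_i)$. Expanding the product, and using $\sum_{k<m}1/k\le\ell$ and $4\lambda\ell^2\le\delta^3/2$, we get

$$\mathrm E\,\chi^2(\tilde Q_Y,\mu^m)\le\frac{\lambda m}W\sum_{p\ge1}(4\lambda\ell^2)^{p-1}\le\delta^2.$$

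By Jensen's inequality,

$$\mathrm E\|\tilde Q_Y-\mu^m\|\le\delta/2.\tag{6}$$

*Disjoint subsamples.* Draw $t$ independent paths. By (5), each visits a given frame with probability at most $m/W$. The number of visitors to a frame is thus binomial with mean at most $(1-\delta)g$. By Chernoff's bound, it exceeds $g$ with probability at most $e^{g(\delta+\log(1-\delta))}\le e^{-\delta^2g/2}$. Some frame overflows with probability at most

$$(W+2m)e^{-\delta^2g/2}\le(4m/\delta)e^{-8\ell/\delta}\le\delta/2.$$

If no frame overflows, give the visitors of each frame distinct slots by a uniformly random injection, independently across frames. Otherwise use any fixed family of $t$ disjoint $m$-element sets, which exists because $tm\le w$.

Given the paths and no overflow, the slots of any one path are independent and uniform. Hence $\tau$ and $\tilde\tau$ can be coupled to agree except on overflow. So $\|Q_y-\tilde Q_y\|\le\delta/2$ for every $y$, and (6) completes the proof. ∎

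### 2.5 The Sorting Algorithm

*Proof of Theorem 1.* Let $\delta=\varepsilon/5$, and take $w,t$ and $Q_y$ from Lemma 3. We may assume $n\ge w$, since otherwise (1) fails for large $C$. Apply Lemma 2 with

$$D_b(y)=\|Q_y-\mu_b^m\|,$$

which has mean at most $\delta$ under $\mu_b^w$. Draw the forecaster and the family of subsets independently, and fill $T=St$ lists as follows.

```
FOR k = 1 TO k = n

 1. From x^(k-1), find the block s in which the forecaster
    puts x_k, and the position j of x_k in that block.
 2. If j belongs to the i-th subset of the family, assign
    x_k to list (s,i), which carries the label of block s.
 3. If there is no such block or subset, discard x_k.
 4. Observe x_k.
```

Fix $x^n$ and the forecaster. The output comes from a uniformly chosen block. If that block is complete, with label $\mu_b$ and content $y$, then the output has label $\mu_b$ and its content has law $Q_y$. This law of the output is within $D_b(y)$ of $\mathbf{IID}_m$. For any other block the distance is at most $1$.

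Average over the block and the forecaster, using the convexity of $\mathbf{IID}_m$. By (2),

$$\mathrm E_P\Delta(X^n)\le\frac{\mathrm E_P\Lambda}S\le2\delta+\frac{\kappa N(\mathbf M,r)}S.$$

Suppose that

$$n\ge2w\kappa N(\mathbf M,r)/\delta.\tag{7}$$

Since $S\ge n/(2w)$, the expected defect is at most $3\delta$. Also $Sw\ge n-w\ge(1-\delta)n$, so $Tm\ge(1-4\delta)Sw\ge(1-\varepsilon)n$.

It remains to deduce (7) from (1). With constants depending only on $\xi$ and $\varepsilon$, we have $w\kappa=O(m(\log2m)^3)$ and $1/r=O(\sqrt m\log2m)$. Lemma 1 then gives

$$N(\mathbf M,r)=O\big(N_m(\mathbf M)(\log2m)^\xi\big),\qquad N(\mathbf M,r)=O\big(m^{d/2}(\log2m)^d\big).$$

Either condition in (1) therefore implies (7) when $C$ is large enough. ∎

## 3 From i.i.d. Samples Back to the Model

### 3.1 The Cost Is Necessary

The factor $N_m(\mathbf M)$ arose from keeping one unfinished block for each cell. One might hope to avoid it by mixing times from different cells so as to imitate a single measure. This is ruled out by

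**Theorem 2** *For $0<\varepsilon<1$ there are $c=c(\xi,\varepsilon)>0$ and sets $\mathbf A_m\subseteq\mathbf X^m$ such that:*

*(a) $\mu^m(\mathbf A_m)\ge1-\varepsilon$ for every $\mu\in\mathbf P$.*

*(b) If $1\le n<c\,m\,N_m(\mathbf M)$, there is a product measure $P_0$ with factors in $ch(\mathbf M)$ under which every randomized causal sorting rule outputs a complete list with content in $\mathbf A_m$ with probability at most $\varepsilon$.*

*Consequently, for such $n$, every rule has $\mathrm E_P\Delta(X^n)\ge1-2\varepsilon$ for some $P\in\mathbf M^*$.*

The test $\mathbf A_m$ uses neither the label nor the rest of the data. The bound thus holds even if we ask for only one sample, drop the announcement, and let the rule know $P_0$.

Put $J=2\xi+1$. For $m<2J$ the quantity $mN_m(\mathbf M)$ is bounded in terms of $\xi$. There we take $\mathbf A_m=\mathbf X^m$ and choose $c$ so small that (b) is vacuous. For $m\ge2J$, set

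$$L=\lfloor m/J\rfloor,\qquad r=\sqrt{\xi J/(\varepsilon L)}.$$

Divide the first $JL$ terms of a list into $J$ consecutive *segments* of length $L$. Let $\hat p_i(z)$ be the relative frequency of $z$ in segment $i$. Define $\mathbf A_m$ by the condition

$$(\forall z,i,i')\qquad\Big|\sqrt{\hat p_i(z)}-\sqrt{\hat p_{i'}(z)}\Big|\le4r.$$

The effect of causal selection on these frequencies is controlled by

**Lemma 4** *Let the $X_k$ be independent with laws $\nu_k$, and put $\alpha_k(z)=r(1+\lfloor\sqrt{\nu_k(z)}/r\rfloor)$. Fill a list by any deterministic causal rule. With probability at least $1-\varepsilon$, the following holds for all $z$ and $i$. If segment $i$ is completed and $\alpha_k(z)$ is non-decreasing along it, with first value $\alpha'$ and last value $\alpha''$, then*

$$\alpha'-3r\le\sqrt{\hat p_i(z)}\le\alpha''+r.$$

*Proof.* Fix $z$ and $i$. Consider the martingale with increment $(\mathbf 1\{X_k=z\}-\nu_k(z))/\alpha_k(z)$ at the times assigned to segment $i$, and increment zero otherwise. There are at most $L$ such times, each contributing conditional variance at most $1$. By Doob's inequality, the martingale leaves $[-rL,rL]$ with probability at most $1/(r^2L)=\varepsilon/(\xi J)$. Exclude these $\xi J$ events.

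Along the segment, write the indicators, probabilities and weights as $y_j,p_j,\alpha_j$, and the partial sums of the martingale as $G_j$. Note that $(\alpha_j-r)^2\le p_j\le\alpha_j^2$. Summation by parts and monotonicity give

$$\sum_{j=1}^L(y_j-p_j)=\alpha_LG_L-\sum_{j<L}(\alpha_{j+1}-\alpha_j)G_j\le2\alpha''rL.$$

Hence $\hat p_i(z)\le(\alpha''+r)^2$. In the other direction, $p_j/\alpha_j\ge\alpha_j-2r$, so

$$\frac{L\hat p_i(z)}{\alpha'}\ge\sum_j\frac{y_j}{\alpha_j}\ge\sum_j\frac{p_j}{\alpha_j}-rL\ge L(\alpha'-3r).$$

This gives the lower bound. ∎

*Proof of Theorem 2.* For (a), apply Lemma 4 with all $\nu_k=\mu$ to the rule that selects the first $m$ terms.

For (b), choose at least $9^{-\xi}N(\mathbf M,r)$ cells that meet $ch(\mathbf M)$ and whose indices are coordinatewise congruent modulo $9$. Pick a point of $ch(\mathbf M)$ in each. Let the source visit these points in the **lexicographic order** of their indices, making $L-1$ independent draws from each.

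We have $L-1\ge m/(4J)$ and $1\le r\sqrt m\le J\sqrt{2\xi/\varepsilon}$. By Lemma 1(a), the source therefore lasts at least $c\,m\,N_m(\mathbf M)$ steps for a suitable $c$. Let $P_0$ be the law of its first $n$ terms.

Fix the rule's random choices and the chosen list. Suppose the list is complete, its content is in $\mathbf A_m$, and the event of Lemma 4 occurs. We show by induction on $i\le\xi$ that $\alpha_k(z_1),\dots,\alpha_k(z_i)$ are constant along segments $i+1,\dots,J-i$.

By the induction hypothesis, the first $i-1$ coordinates are constant along segments $i,\dots,J+1-i$. The lexicographic order makes $\alpha_k(z_i)$ non-decreasing there. Compare its last value in segment $i$ with its first value in segment $J+1-i$. If they differ, they differ by at least $9r$, and Lemma 4 yields

$$\sqrt{\hat p_{J+1-i}(z_i)}-\sqrt{\hat p_i(z_i)}\ge9r-3r-r>4r.$$

This contradicts membership in $\mathbf A_m$. So the two values agree, which completes the induction step.

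For $i=\xi$, all $L$ terms of the middle segment come from one cell. But each cell supplies only $L-1$ terms. A complete list in $\mathbf A_m$ can therefore occur only outside the event of Lemma 4, which proves (b).

Finally, $P_0$ is a finite mixture of product measures with factors in $\mathbf M$, and these belong to $\mathbf M^*$. For a given rule, one of them also gives probability at most $\varepsilon$ to an output in $\mathbf A_m$. By (a), every member of $\mathbf{IID}_m$ gives that event probability at least $1-\varepsilon$. ∎

Combining Theorem 1, Lemma 1, and Theorem 2 with accuracy $(1-\varepsilon)/3$, we obtain

**Corollary 1** *Fix $\xi$ and $0<\varepsilon<1$. Let $n_\varepsilon(\mathbf M,m)$ be the least $n$ for which some randomized causal sorting rule has $\mathrm E_P\Delta(X^n)\le\varepsilon$ for all $P\in\mathbf M^*$. There are constants $c,C>0$ such that, for all $\mathbf M$ and $m\ge2$,*

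$$c\,m\,N_m(\mathbf M)\le n_\varepsilon(\mathbf M,m)\le C\,m\,N_m(\mathbf M)(\log2m)^{\xi+3}.$$

*In particular, for a fixed model of affine dimension $d$,*

$$\lim_{m\to\infty}\frac{\log n_\varepsilon(\mathbf M,m)}{\log m}=1+\frac d2.$$

### 3.2 Rules That Do Not Look

Call a rule **blind** if its assignment of times to lists does not depend on the data. Its labels may still depend on the past. Any random sampling design fixed before the experiment is blind.

**Theorem 3** *Suppose $\mathbf M$ has at least two elements. There is $c=c(\mathbf M)>0$ such that, for all large $m$, a blind rule with $\mathrm E_P\Delta(X^n)\le1/4$ for all $P\in\mathbf M^*$ requires $n\ge e^{cm}$.*

The proof uses a source that fluctuates at every dyadic scale, as in Qiao and Valiant [15].

*Proof.* We may assume $n\ge m\ge8$. Choose two members of $\mathbf M$ that give some $z$ the probabilities $p-u$ and $p+u$, with $u>0$. Put

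$$\ell=\lceil\log_2n\rceil,\qquad\sigma=u/(20\sqrt\ell),\qquad L=\lfloor m/8\rfloor.$$

Attach independent uniform signs $s_I$ to the dyadic subintervals of $(0,2^\ell]$ of lengths $1,2,\dots,2^{\ell-1}$. Let $\theta_k$ be $\sigma\sum_{I\ni k}s_I$, truncated to $[-u,u]$. Given the signs, draw the $X_k$ independently, using at time $k$ the mixture of our two measures that gives $z$ probability $p+\theta_k$. This source is a finite mixture of members of $\mathbf M^*$.

Suppose that $L\sigma^2\ge20000$. Divide the first $8L$ terms of a list into eight segments of length $L$. Say that the list *passes* if it is complete and the eight frequencies of $z$ differ by at most $\sigma/5$. For independent terms, Chebyshev's inequality puts all eight frequencies within $\sigma/10$ of their means with probability at least $0.99$. Every *i.i.d.* sample therefore passes with at least that probability.

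Now fix the times of a complete list, which are independent of the source, and consider the first $8L$ of them. Starting from $(0,2^\ell]$, repeatedly move to a half containing at least half of the remaining times. Stop at the first interval $I$ that contains at most $4L$ of them. It contains more than $2L$, so it contains one whole segment and is disjoint from another.

For $k\in I$, the sum $\sigma\sum_{I'\ni k,\,I'\ne I}s_{I'}$ has variance at most $u^2/400$. It exceeds $u/2$ in absolute value with probability at most $0.01$. By Markov's inequality, with probability at least $0.98$ it lies in $[-u/2,u/2]$ for at least half the times of the contained segment. On that event, changing $s_I$ from $-1$ to $1$ raises the mean of that segment by at least $\sigma$ and leaves the mean of the disjoint segment unchanged.

The two means thus differ by at least $\sigma/2$ with probability at least $0.49$, and the list fails with probability at least $0.48$. Some $P\in\mathbf M^*$ then has $\mathrm E_P\Delta(X^n)\ge0.47$, a contradiction. Hence $L\sigma^2<20000$, that is, $\ell>u^2L/(8\cdot10^6)$. ∎

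Randomization is needed as well. Against a deterministic rule with one list, $F$ can simulate the rule and switch measures after half the terms have been selected.

### 3.3 Visibility and Prescribed Laws

In Theorem 1 the data dictate the label. We now ask which labels the experimenter can choose for herself. In this subsection the data are infinite, and a randomized causal selection rule may use an independent sequence of uniform random variables. We do not require it to be computable.

**Definition 4 (Visible Hull)**
*Let $\Psi=\{\psi_1,\psi_2,\dots\}$ be a countable family of selection rules $\psi_i:\mathbf X^*\to\{0,1\}$, and let $x$ be an infinite sequence. The **visible hull** $\mathbf K_\Psi(x)$ is the closed convex hull of all cluster points of relative frequencies along those rules in $\Psi$ that select infinitely many terms of $x$.*

**Theorem 4** *(a) For all $\Psi$, $\mu\in\mathbf P$ and $\varepsilon>0$, there is a randomized causal selection rule with the following property. From every $x$ with $\mu\in\mathbf K_\Psi(x)$, it selects an infinite sequence whose law is within $\varepsilon$ of $\mu^\infty$ in total variation.*

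*(b) If $P\in\mathbf M^*$ and $\mu$ lies outside the closure of $ch(\mathbf M)$, then the law under $P$ of the sequence selected by any randomized causal rule is singular with respect to $\mu^\infty$.*

Suppose $P\in\mathbf M^*$ makes $\mathbf M$ visible in the limit, meaning that $\mathbf M\subseteq\mathbf K_\Psi(X)$ almost surely. Then **the closed convex hull of $\mathbf M$ is exactly the set of laws from which *i.i.d.* sequences can be extracted to arbitrary accuracy**.

The proof combines a stopping device in the spirit of the Big Match [5] and of [7] with Blackwell's approachability argument [4].

*Proof.* (a) Let $e_z$ be the point mass at $z$, and use Euclidean inner products and norms. We first describe a *round*. It starts after a time $k_0$, and its parameters are a vector $u$ with $|u|\le1$ and a number $0<\gamma\le1/2$. Put $\lambda=\gamma/16$ and $a_k=\langle u,e_{x_k}-\mu\rangle+\gamma$, so that $|a_k|\le2$. Define

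$$V_{i,k}=\gamma2^{-i}\prod_{k_0<j\le k}\big(1+\lambda\psi_i(x^{j-1})a_j\big),\qquad p_k=\lambda\sum_iV_{i,k-1}\psi_i(x^{k-1}).$$

The weight $p_k\ge0$ is determined by $x^{k-1}$, and

$$\sum_{k_0<j\le k}p_ja_j=\sum_iV_{i,k}-\sum_iV_{i,k_0}\ge-\gamma.\tag{8}$$

Since $\mu\in\mathbf K_\Psi(x)$, some $\psi_i$ has a cluster point $\nu$ with $\langle u,\nu-\mu\rangle>-\gamma/2$. The average of the $a_k$ along $\psi_i$ then exceeds $\gamma/2$ infinitely often. As $\log(1+\lambda a_k)\ge\lambda(a_k-\gamma/4)$, the sequence $V_{i,k}$ is unbounded. By (8), $\sum_kp_k=\infty$.

End the round when the total weight first reaches $1$, reducing the last weight to make the total exactly $1$. The lower bound in (8) survives, because the reduced sum lies between two consecutive partial sums. The probability measure $q=\sum_kp_ke_{x_k}$ thus satisfies

$$\langle u,q-\mu\rangle\ge-2\gamma.$$

A *stage* consists of $R$ consecutive rounds with $\gamma=1/(2R)$, producing $q_1,\dots,q_R$. Let $E_j=\sum_{i\le j}(q_i-\mu)$. Round $j$ uses $u=-E_{j-1}/|E_{j-1}|$, or $u=0$ if $E_{j-1}=0$. Since $|E_{j-1}|\le\sqrt2R$,

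$$|E_j|^2\le|E_{j-1}|^2+4\gamma|E_{j-1}|+2\le|E_{j-1}|^2+5.$$

At the start of the stage, draw a uniform threshold in $(0,R)$. Select the first time at which the cumulative weight of the stage reaches it. This selection is causal. The selected symbol has law $R^{-1}\sum_jq_j$, which is within Euclidean distance $\sqrt{5/R}$ of $\mu$.

Run successive stages with independent thresholds, taking $R$ in stage $s$ so large that the total variation error is at most $\varepsilon2^{-s}$. The weights and stage boundaries depend only on $x$, so the selected symbols are independent. Their joint law is within $\sum_s\varepsilon2^{-s}=\varepsilon$ of $\mu^\infty$.

(b) Fix the rule's random choices. By the strong law for bounded martingale differences, every cluster point of the relative frequencies along an infinite selection lies almost surely in the closure of $ch(\mathbf M)$. Under $\mu^\infty$ these frequencies converge to $\mu$. ∎

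## 4 Conclusions and Future Work

The instrumental interpretation of [8] pictures a time series as an interleaving of draws from different measures. Theorem 1 shows that an observer with a private source of randomness can impose a picture of this kind, as the data arrive, on any long enough series over a finite sample space. This is one answer to Kolmogorov's question: probability theory applies to the observer's samples without any hypothesis on the source. As in randomized experimental design, the probabilities come from the observer's own randomization, and the source must not be able to react to it.

The results also bear on the suggestion in [8] that $\mathbf M$ is an adequate coarse-grained description of a source, even without $F$. For the present task, the convex hull of $\mathbf M$ determines the worst-case cost up to logarithms and, under visibility, the laws that can be prescribed. When $\mathbf M$ is convex, the measure $P_0$ of Theorem 2 belongs to $\mathbf M^*$. Complete knowledge of $F$ then improves the worst-case cost by at most a power of $\log m$.

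Three questions remain open. We do not know which logarithmic factors in Corollary 1 are necessary. Our rule comes from a separation argument, and we do not know whether an efficient rule attains the same exponent. Finally, Theorem 1 controls one randomly chosen sample, and it would be useful to know how many samples can be made jointly independent given the data and their labels.

## References

[1] ALDOUS, D. J. Limit theorems for subsequences of arbitrarily-dependent sequences of random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 40* (1977), 59–82.

[2] ARIAS-CASTRO, E., CANDÈS, E. J., HELGASON, H., AND ZEITOUNI, O. Searching for a trail of evidence in a maze. *Annals of Statistics 36* (2008), 1726–1757.

[3] BENJAMINI, I., PEMANTLE, R., AND PERES, Y. Unpredictable paths and percolation. *Annals of Probability 26* (1998), 1198–1211.

[4] BLACKWELL, D. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics 6* (1956), 1–8.

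[5] BLACKWELL, D., AND FERGUSON, T. S. The big match. *Annals of Mathematical Statistics 39* (1968), 159–163.

[6] DE COOMAN, G., AND DE BOCK, J. Randomness is inherently imprecise. *International Journal of Approximate Reasoning 141* (2022), 28–68.

[7] DRUCKER, A. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory 5*, 3 (2013), Article 12.

[8] FIERENS, P. I., AND FINE, T. L. Towards a chaotic probability model for frequentist probability: The univariate case. In *Proceedings of ISIPTA '03* (2003).

[9] FIERENS, P. I., RÊGO, L. C., AND FINE, T. L. A frequentist understanding of sets of measures. *Journal of Statistical Planning and Inference 139* (2009), 1879–1892.

[10] FOSTER, D. P., AND VOHRA, R. V. Asymptotic calibration. *Biometrika 85* (1998), 379–390.

[11] FRÖHLICH, C., DERR, R., AND WILLIAMSON, R. C. Towards a strictly frequentist theory of imprecise probability. In *Proceedings of ISIPTA 2023*, PMLR 215 (2023), 230–240.

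[12] HÄGGSTRÖM, O., AND MOSSEL, E. Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. *Annals of Probability 26* (1998), 1212–1231.

[13] JEONG, R., AND PERNICE, F. The random subsequence model and uniform codes for the deletion channel. arXiv:2604.07234, 2026.

[14] KOLMOGOROV, A. N. On logical foundations of probability theory. In *Probability Theory and Mathematical Statistics*, vol. 1021 of *Lecture Notes in Mathematics*. Springer-Verlag, 1983.

[15] QIAO, M., AND VALIANT, G. A theory of selective prediction. In *Proceedings of the Conference on Learning Theory* (2019). arXiv:1902.04256.

[16] RÊGO, L. C., AND FINE, T. L. Estimation of chaotic probabilities. In *Proceedings of ISIPTA '05* (2005).

[17] SANDRONI, A. The reproducible properties of correct forecasts. *International Journal of Game Theory 32* (2003), 151–159.

[18] VOVK, V., AND SHAFER, G. Good randomized sequential probability forecasting is always possible. *Journal of the Royal Statistical Society, Series B 67* (2005), 747–763.
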